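# Regression Discontinuity Designs Under Interference: Optimal Rates and Inference Without Degree Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dal Torrione, Arduini and Forastiere prove asymptotic normality of a distance-based estimator of boundary causal effects under interference. Their theorem requires a dependency graph whose degrees have a bounded third moment. We remove the degree restrictions and determine the minimax rate network by network. The rate is set by a covering number that records which units share shocks and which share the scores that must lie at the cutoff. Suppose each unit's dependence is carried by a bounded number of groups, of any size. Then a greedy selection of observations attains this rate, and gives a studentized central limit theorem whenever uniformly consistent estimation is possible. This includes networks on which the original estimator is inconsistent. For independent scores we also obtain the minimax rate on every dependency graph.

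**Keywords:** regression discontinuity, interference, minimax rates, hubs, dependency graphs.

## 1 Introduction

A regression discontinuity design (RDD) compares units whose scores fall just on either side of a cutoff. When outcomes respond to the treatment of neighbors, the comparison involves several scores at once. Dal Torrione, Arduini and Forastiere (2024), henceforth DAF, show that direct and indirect effects are then identified on a boundary where some number $s$ of these scores equal the cutoff.

Their main result, Theorem 2, is a central limit theorem for local linear regression on the distance to this boundary. With $n$ units and bandwidth $h$, the standard error has order $(nh^s)^{-1/2}$. The theorem assumes that the dependency graph has a bounded third degree moment and a bounded average number of walks of length three. This excludes networks in which many units follow a few leaders, or in which a typical village is large. The theorem also leaves open whether another estimator could do better.

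We make three contributions.

1. We prove a risk bound and a studentized central limit theorem in which degrees are replaced by smaller quantities, called loads (Theorem 1). Using only the other assumptions of DAF, their degree condition weakens to a mean squared degree of order $o(\sqrt{nh^s})$.
2. We give a minimax lower bound for every network and every dependency graph. An explicit estimator attains it, up to a factor depending on the number of groups to which a unit belongs, but not on their sizes (Theorem 2). This estimator is asymptotically normal with no condition on degrees (Theorem 3).
3. For independent scores we find the minimax rate without any condition on groups (Theorem 4).

The results on loads and the upper bounds in the second item assume bounded joint score densities and conditional moments for three units at a time. DAF impose conditions of this kind on two.

For independent data and smoothness $\beta$, Chen and Gao (2025) show that $n^{-\beta/(2\beta+s)}$ is the minimax rate for integrals over a submanifold of codimension $s$. Cattaneo, Titiunik and Yu (2025a,b) treat boundary RDDs. Graham, Niu and Powell (2021) find minimax rates for regression on a complete dyadic array, and Ding (2026) studies regression on larger tuples. Our lower bound extends the idea of Graham, Niu and Powell of hiding a signal in shocks attached to nodes. On an irregular network, the difficulty is to decide which sets of nodes should carry the shocks, and to match that choice with an estimator.

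Noack, Olma and Rothe (2026) prove normal limits for the usual RDD estimator with growing clusters and no interference. Our mean load reduces to their index $1+\lambda_n$ in that setting. Wang, Ramon and Guo (2014) weight observations that share objects by fractional matchings, without localization. Kandiros, Harshaw and Sävje (2026) give graph-dependent minimax bounds for experiments, where the assignment can be chosen. To our knowledge, no earlier work gives the minimax rate of an RDD on a given network.

Section 2 presents an example and Section 3 the framework. Section 4 treats estimation, Section 5 optimal rates, and Section 6 an illustration. Section 7 concludes. Proofs are in the Appendix.

## 2 Motivating Example

Suppose each of $n$ children has one influential neighbor. For half of them this neighbor is private, and the other half share a single hub. Scores are independent and uniform on $[-1,1]$, with cutoff zero. The target is the direct effect when the neighbor is untreated.

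Let $D_i$ be the child's treatment, and let $\zeta,\eta_1,\dots,\eta_n$ be independent standard normal shocks. Followers of the hub have $Y_i=D_i\zeta+\eta_i$, and the others have $Y_i=\eta_i$. The effect is zero.

With probability one half the hub is untreated. Its followers then supply two thirds of the usable observations, and the distance-based estimator converges to $2\zeta/3$ for every bandwidth with $nh\to\infty$. Dropping the followers restores the usual RDD rate. On a general network, the right observations to drop depend on the bandwidth and on the effect being estimated.

## 3 Framework

### 3.1 Interference

Each unit $v$ of a finite population $\mathcal N$ has a score $X_v\in[-1,1]$ and treatment $D_v=1\{X_v\ge0\}$. The network is fixed and known. Following DAF, we study a stratum $\mathcal V\subseteq\mathcal N$ of $n$ units whose interference sets have a common size $k-1$.

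The *list* of $i\in\mathcal V$ consists of $i$ followed by its interference set, in a fixed order. Its scores form the vector $\mathbf X_i\in[-1,1]^k$. A unit may appear in any number of lists. The effective treatment $T_i$ is a fixed function of the $k$ treatments in the list, and the observed outcome is $Y_i=Y_i(T_i)$. We compare two effective treatments $a\ne b$.

### 3.2 Effective Treatment Boundaries

Let $\mathcal D_a,\mathcal D_b\subseteq\{0,1\}^k$ be the sets of treatment vectors giving $a$ and $b$. Let $s$ be the Hamming distance between these sets. Each pair $(d,d')\in\mathcal D_a\times\mathcal D_b$ at distance $s$ defines a *piece*, the intersection of the closed orthants of $d$ and $d'$. The *pattern* of the piece is the set $F$ of $s$ coordinates where $d$ and $d'$ differ. Let $\mathcal F$ be the set of patterns and $q=|\mathcal F|$.

Write $\rho(x)$ for the Euclidean distance from $x$ to the union of the pieces, and $\rho_i=\rho(\mathbf X_i)$. Write $F(x)$ for the pattern of a nearest piece, with ties broken by a fixed rule.

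For the sum, fraction and one-treated exposure mappings, this union is the boundary of DAF. For other mappings their boundary may also have parts of higher codimension. These carry no weight in the estimand, and we omit them.

### 3.3 Data Generating Process and Estimand

Fix $\beta>0$, $h_0\in(0,1/2]$ and $L\ge\max(2^k,64)$. Let $p$ be the largest integer strictly below $\beta$. Conditions on the moments of $Y_i$ are needed only on the event $\{T_i\in\{a,b\},\ \rho_i\le h_0\}$.

**Assumption 1 (Regularity).** For all $i\in\mathcal V$:

(a) The density $f$ of $\mathbf X_i$ and the function $m(x)=\mathbb E[Y_i\mid\mathbf X_i=x]$ do not depend on $i$. Moreover $f\le L$, and $f\ge1/L$ on $[-2h_0,2h_0]^k$.

(b) $\mathbb E[|Y_i|^3\mid\mathbf X_i]\le L$ and $\operatorname{Var}(Y_i\mid\mathbf X_i)\ge1/L$.

(c) For $t\in\{a,b\}$, let $\mu_t(u)=\mathbb E[Y_i\mid T_i=t,\rho_i=u]$. There is a polynomial $\mu_t^0$ of degree at most $p$ with $|\mu_t(u)-\mu_t^0(u)|\le Lu^\beta$ on $(0,h_0]$.

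The estimand is
$$\tau=\mu_a^0(0)-\mu_b^0(0).$$
Under the continuity conditions of DAF, their Theorem 1 identifies $\tau$ with the density-weighted mean of $Y_i(a)-Y_i(b)$ on the boundary.

**Assumption 2 (Dependency graph).** $W$ is a known graph on $\mathcal V$. Units whose lists intersect are adjacent, and in particular each unit is adjacent to itself. If no edge joins two sets of units, their data $(\mathbf X_i,Y_i)$ are independent.

**Assumption 3 (Joint regularity).** For any three units of $\mathcal V$, repetitions allowed, the distinct scores in their lists have a joint density at most $L$. Given these scores, each of the three outcomes has third absolute moment at most $L$.

Assumption 3 holds, for example, when outcomes are bounded and scores are independent with bounded densities given some common shocks, provided $L$ is large enough.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. The risk of an estimator $\tilde\tau$ is
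$$R(\tilde\tau)=\mathbb E\min\{1,(\tilde\tau-\tau)^2\}.$$
Fix a bounded kernel $K\ge0$ that is positive on $(0,1)$ and vanishes outside $[0,1]$. Constants $c,C>0$ depend only on $(k,\beta,L,h_0,K)$. They never depend on $n$, the network or $W$. Limits are taken along arbitrary sequences of networks, laws and bandwidths $h\le h_0$.

## 4 Estimation

### 4.1 Distance-based Estimator

A *record* is a pair $\alpha=(i,F)\in\mathcal V\times\mathcal F$. Its *pivots* $P_\alpha$ are the $s$ units in positions $F$ of the list of $i$. Put
$$J_\alpha=1\{T_i\in\{a,b\},\ \rho_i\le h,\ F(\mathbf X_i)=F\}.$$
If $J_\alpha=1$, every pivot has its score in $[-h,h]$. We write $\alpha\sim\gamma$ when the units of the two records are adjacent in $W$.

A *selection* is a nonrandom set containing the same number $M$ of records of each pattern. Put $N=Mh^s$. Sums over records run over the selection.

Let $r(u)=(1,u,\dots,u^p)^\top$, $r_i=r(\rho_i/h)$ and $K_{\alpha t}=J_\alpha1\{T_i=t\}K(\rho_i/h)$. Define
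$$\hat\Gamma_t=\frac1N\sum_\alpha K_{\alpha t}r_ir_i^\top,\qquad \hat g_t=\frac1N\sum_\alpha K_{\alpha t}r_iY_i,\qquad \hat\theta_t=\hat\Gamma_t^{-1}\hat g_t,$$
and let $\hat\tau=e_1^\top(\hat\theta_a-\hat\theta_b)$. Set $\hat\tau=0$ if it is undefined. The *full selection*, $M=n$, gives the estimator of DAF.

Let $\Gamma_t$ and $g_t$ be the expectations of $\hat\Gamma_t$ and $\hat g_t$. Put $\theta_t=\Gamma_t^{-1}g_t$ and $\tau_h=e_1^\top(\theta_a-\theta_b)$. Because the patterns are equally represented, these quantities are the same for every selection.

### 4.2 Variance Estimation

With $\epsilon_a=1$ and $\epsilon_b=-1$, put
$$\xi_\alpha=\frac1N\sum_{t\in\{a,b\}}\epsilon_tK_{\alpha t}\,e_1^\top\Gamma_t^{-1}r_i\,(Y_i-r_i^\top\theta_t),\qquad \sigma^2=\operatorname{Var}\Big(\sum_\alpha\xi_\alpha\Big).$$
Define $\hat\xi_\alpha$ in the same way from $\hat\Gamma_t$ and $\hat\theta_t$. Let $\hat Z_\alpha$ be $\hat\xi_\alpha$ minus its average over the $M$ records of the same pattern. We estimate $\sigma^2$ by a sum over ordered pairs,
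$$\hat\sigma^2=\max\Big\{0,\ \sum_{\alpha\sim\gamma}\hat Z_\alpha\hat Z_\gamma\Big\}.$$
This is the dependency-graph estimator of Leung (2020) and DAF, with centering by pattern. The centering removes products of means, which can accumulate when degrees are large.

### 4.3 Asymptotic Theory

The *load* of a record and its empirical moments are
$$\Delta_\alpha=\sum_{\gamma\sim\alpha}h^{|P_\gamma\setminus P_\alpha|},\qquad \bar\Delta_j=\frac1{qM}\sum_\alpha\Delta_\alpha^j\quad(j=1,2).$$
A dependent record is discounted by a factor $h$ for each additional score that must fall near the cutoff before it is used. Such overlap sums are familiar from Janson (1990).

**Theorem 1.** *Let Assumptions 1–3 hold, and take any selection with $M\ge1$.*

(a) $|\tau_h-\tau|\le Ch^\beta$ *and* $R(\hat\tau)\le C(h^{2\beta}+\bar\Delta_1/N)$.

(b) *If $\sigma>0$ and $\bar\Delta_2/(N^2\sigma^3)\to0$, then*
$$\hat\sigma/\sigma\xrightarrow{p}1\qquad\text{and}\qquad(\hat\tau-\tau_h)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).$$

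(c) *Both statements hold without Assumption 3 if $\Delta_\alpha$ is replaced by the number of selected records adjacent to $\alpha$.*

*Proof.* See Appendices A and B.

To compare with DAF, take the full selection and $\beta=2$. Their regularity conditions imply Assumption 1, and their variance has order $1/N$. At that order, part (c) needs only
$$\frac1n\sum_{i\in\mathcal V}\deg_W(i)^2=o\big(\sqrt{nh^s}\big).$$
This replaces both the bounded third moment and the condition on walks. Three outcome moments replace four, and the covariances need not be equicontinuous or converge. The centering $\tau_h$ is their population projection, so their bias expansion still applies. We studentize directly and do not use their formula for the limiting variance.

## 5 Optimal Rates

### 5.1 Effective Sample Size

Fix a pattern $F$. An *$F$-cover* consists of a family $\mathcal Q$ of cliques of $W$ and a family $\mathcal I$ of subsets of $\mathcal N$ with between $1$ and $s$ elements. It must cover every $i\in\mathcal V$: either $i\in Q$ for some $Q\in\mathcal Q$, or $I\subseteq P_{(i,F)}$ for some $I\in\mathcal I$. Define
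$$N^*(h)=\min_{F\in\mathcal F}\ \min_{F\text{-covers}}\Big\{|\mathcal Q|+\sum_{I\in\mathcal I}h^{|I|}\Big\},\qquad h_*=\max\{h\le h_0:\ h^{2\beta}N^*(h)\le1\}.$$

A clique may share one shock, so it counts as one observation. The units with common pivots $I$ may also share one shock. They are used only when all scores in $I$ are near the cutoff, so they count as $h^{|I|}$ observations. This cost is borrowed from the expectation thresholds of Kahn and Kalai (2007).

The function $N^*$ is continuous and nondecreasing. It satisfies $N^*(h)\le nh^s$, and $N^*(\varepsilon h)\ge\varepsilon^sN^*(h)$ for $\varepsilon\le1$.

Let $\kappa$ be the least integer for which some family of cliques has both of the following properties:

- any two adjacent or equal units share a clique of the family;
- each unit lies in at most $\kappa$ cliques of the family.

If $W$ joins only units with intersecting lists, then $\kappa\le k$ on every network. If $W$ joins all units in the same village, and lists stay within villages, then $\kappa=1$. More generally, if each observation is a function of at most $\kappa_0$ independent shocks, and $W$ joins those that share one, then $\kappa\le\kappa_0$. None of these cases limits degrees.

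### 5.2 Greedy Selection

Let $\lambda\in(0,1]$ be a small constant, fixed in Appendix C. Start with no records and visit the patterns cyclically. On the turn of $F$, add any record $\alpha=(i,F)$ satisfying
$$\sum_{\gamma\text{ already added},\ \gamma\sim\alpha}h^{|P_\gamma\setminus P_\alpha|}<\lambda.\tag{1}$$
No record can be added twice, since it contributes $1$ to its own sum. Stop at the first turn on which no record qualifies.

Suppose $M_0$ cycles were completed. Compute the loads among the records of these cycles, and keep the $M=\lceil M_0/2\rceil$ records of smallest load in each pattern. The procedure takes polynomial time and uses neither scores nor outcomes. Call the resulting estimator $\hat\tau^G(h)$.

**Theorem 2 (Minimax rate).** *For every network and every $W$,*
$$c\,h_*^{2\beta}\ \le\ \inf_{\tilde\tau}\sup_{\mathcal P}R(\tilde\tau)\ \le\ \sup_{\mathcal P}R\big(\hat\tau^G(h_*)\big)\ \le\ C\kappa^2h_*^{2\beta}.$$
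*The infimum is over all estimators, possibly randomized, that use all scores and the outcomes in $\mathcal V$.*

*Proof.* See Appendices C and D.

The lower bound uses independent uniform scores, Gaussian shocks and smooth regression functions. It therefore does not come from the weakness of our regularity conditions.

If $W$ has bounded average degree, the lower bound and Theorem 1(a) show that the minimax rate is $n^{-\beta/(2\beta+s)}$, whatever $\kappa$ is. Thus the rate $n^{-2/(4+s)}$ of DAF is optimal for $\beta=2$ on each such network.

**Theorem 3 (Normality without degree restrictions).** *Let Assumptions 1–3 hold and let $\kappa$ be bounded. If $N^*(h)\to\infty$, then the greedy selection satisfies*
$$\sigma^2\asymp\frac1{N^*(h)},\qquad \frac{\hat\sigma}\sigma\xrightarrow{p}1,\qquad\frac{\hat\tau^G(h)-\tau_h}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1).$$
*If also $h^{2\beta}N^*(h)\to0$, then $\tau_h$ may be replaced by $\tau$.*

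*Proof.* See Appendix C.

Nondegeneracy of the variance is a conclusion here. By Theorem 2, uniformly consistent estimation requires $h_*\to0$. In that case Theorem 3 applies at the optimal bandwidth $h_*$.

For confidence intervals, take $h=\varepsilon_nh_*$ with $\varepsilon_n\to0$ and $\varepsilon_n^sh_*^{-2\beta}\to\infty$. Wald intervals then have asymptotically exact coverage, uniformly over $\mathcal P$. Their length is $O_p(\varepsilon_n^{-s/2}h_*^\beta)$, which exceeds the minimax rate by a factor that can grow arbitrarily slowly.

### 5.3 Arbitrary Dependency Graphs

When $\kappa$ is large, the bounds in Theorem 2 separate. For independent scores we can still find the rate. Let $\mathcal P^\circ$ be the class of laws satisfying Assumption 1 and the following two conditions:

- the scores are independent and identically distributed;
- given all scores, $Y_i$ has mean $m(\mathbf X_i)$ and second moment at most $L$, and outcomes of nonadjacent units are uncorrelated.

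A *representation* on $A\subseteq\mathcal V$ assigns unit vectors $u_i$ to the members of $A$, with orthogonal vectors for nonadjacent units. Let $\mathrm{TH}$ be the set of $x\in[0,\infty)^{\mathcal V}$ such that $\sum_ix_i\langle u_i,u_0\rangle^2\le1$ for every representation on $\mathcal V$ and every unit vector $u_0$. The Lovász number of the subgraph induced on $A$ satisfies
$$\vartheta(A)=\min_{(u_i)_{i\in A},\,u_0}\ \max_{i\in A}\langle u_i,u_0\rangle^{-2}=\max_{x\in\mathrm{TH}}\sum_{i\in A}x_i,\tag{2}$$
with $\vartheta(\emptyset)=0$. Every $x\in\mathrm{TH}$ has total mass at most one on each clique. These facts are due to Lovász (1979) and Grötschel, Lovász and Schrijver (1986).

Let $\mathcal R_h$ contain each unit of $\mathcal N$ independently with probability $h$. Define
$$\Theta(h)=\min_{F\in\mathcal F}\mathbb E\,\vartheta\big(\{i:P_{(i,F)}\subseteq\mathcal R_h\}\big),\qquad h_\circ=\max\{h\le h_0:\ h^{2\beta}\Theta(h)\le1\}.$$

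**Theorem 4.** *For every network and every graph $W$ that joins units with intersecting lists,*
$$c\,h_\circ^{2\beta}\le\inf_{\tilde\tau}\sup_{\mathcal P^\circ}R(\tilde\tau)\le C\,h_\circ^{2\beta}.$$

*Proof.* See Appendix E.

## 6 Illustration

Take $B$ disjoint blocks. Each has $s$ groups of $H$ leaders, and one follower for each way of choosing a leader from every group. The $n=BH^s$ followers form the stratum, and $W$ joins those who share a leader. We compare all leaders treated with none treated, at a fixed own treatment. Degrees have order $H^{s-1}$, and $\kappa\le s$.

A clique has at most $sH^{s-1}$ members, and a set of $j$ leaders covers at most $H^{s-j}$ followers. Hence every cover costs at least $s^{-1}\min(BHh,\,nh^s)$. Covering by the individual leaders of the first groups costs $BHh$, and covering by full pivot sets costs $nh^s$. The minimax rate is therefore
$$\max\Big\{n^{-\beta/(2\beta+s)},\ (n/H^{s-1})^{-\beta/(2\beta+1)}\Big\}.$$

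For $s=\beta=2$, the rate stays at $n^{-1/3}$ for degrees up to $n^{1/6}$, although the theorem of DAF requires $H$ to be bounded. Beyond that point it is $(H/n)^{2/5}$, with the exponent of a codimension-one problem. Keeping only mutually nonadjacent followers gives $(H/n)^{1/3}$. This is slower whenever $H\to\infty$, so an optimal selection must retain dependent units.

## 7 Conclusions

The precision attainable in an RDD under interference depends on how units share pivots and shocks. For bounded $\kappa$, the covering number $N^*$ determines the minimax rate, and a greedy selection delivers both that rate and normal inference.

Our results concern rates rather than efficiency constants. They treat one stratum with a fixed interference set size, and take $W$ and the constants of the class as known. We have not closed the gap in Theorem 2 for unbounded $\kappa$, and we claim no normal limit for the estimator of Theorem 4.

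## Appendix

### A Preliminary Lemmas

We use one geometric fact repeatedly. Let $(d,d')$ define a piece with pattern $F$, and let $x$ lie in the orthant of $d$ or of $d'$. Then
$$\|x_F\|\le\min_{v\notin F}|x_v|\quad\Longrightarrow\quad\rho(x)=\|x_F\|.\tag{3}$$
Indeed, this piece is at distance $\|x_F\|$. Any piece with pattern $F'$ is at distance at least $\|x_{F'}\|$, and $F'$ either equals $F$ or contains a coordinate outside $F$.

**Lemma 1.** *Under Assumption 1, $\mathbb P(\rho_i\le h)\le Ch^s$. The norms of $\Gamma_t,\Gamma_t^{-1},g_t,\theta_t$ are at most $C$, and $|\tau_h-\tau|\le Ch^\beta$.*

*Proof.* If $\rho_i\le h$, the $s$ coordinates of some pattern lie in $[-h,h]$. This gives the first claim. Summing over patterns,
$$\Gamma_t=h^{-s}\,\mathbb E\big[1\{T_i=t\}K(\rho_i/h)r_ir_i^\top\big],$$
and similarly for $g_t$. Both are therefore bounded.

Fix a piece. Restrict the expectation to its orthant with effective treatment $t$, to $\|x_F\|\le h$, and to $h_0\le|x_v|\le2h_0$ for $v\notin F$. By (3) and polar coordinates,
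$$\Gamma_t\succeq c\int_0^1K(u)r(u)r(u)^\top u^{s-1}\,du,$$
which is positive definite. This bounds $\Gamma_t^{-1}$ and $\theta_t$.

Choose $\theta_t^0$ with $r(u/h)^\top\theta_t^0=\mu_t^0(u)$. Assumption 1(c) gives $\|g_t-\Gamma_t\theta_t^0\|\le Ch^\beta$. Since $e_1^\top\theta_t^0=\mu_t^0(0)$, the bias bound follows. ∎

Put $U_\alpha=(1+|Y_i|)J_\alpha+h^s$. Let $(U'_\alpha)$ be an independent copy of this array, and put $\bar U_\alpha=U_\alpha+U'_\alpha$.

**Lemma 2.** *Under Assumptions 1–3,*
$$\sum_{\alpha\sim\gamma}\mathbb E\,\bar U_\alpha\bar U_\gamma\le CN\bar\Delta_1,\qquad\sum_\alpha\sum_{\gamma,\nu\sim\alpha}\mathbb E\,\bar U_\alpha\bar U_\gamma\bar U_\nu\le CN\bar\Delta_2.$$
*Without Assumption 3, these bounds hold with degrees in place of loads.*

*Proof.* Take at most three records and condition on the scores in their lists. Hölder's inequality and Assumption 3 give
$$\mathbb E\prod_j(1+|Y_{i_j}|)J_{\alpha_j}\le Ch^{|\bigcup_jP_{\alpha_j}|}.$$
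Now expand a product of two or three $\bar U$'s. Each term factors into such expectations and powers of $h^s$, and the exponents add to at least the size of the union. Hence
$$\mathbb E\prod_j\bar U_{\alpha_j}\le Ch^{|\bigcup_jP_{\alpha_j}|}.\tag{4}$$
The first bound follows, because $|P_\alpha\cup P_\gamma|=s+|P_\gamma\setminus P_\alpha|$.

For the second bound we sum $h^{|P_\alpha\cup P_\gamma\cup P_\nu|}$. If $\gamma\not\sim\nu$, their pivots are disjoint. Such triples contribute at most $h^s\sum_\alpha\Delta_\alpha^2$.

The remaining triples are pairwise adjacent. By symmetry, at the cost of a factor two, we may require $\Delta_\nu\le\Delta_\alpha$. Fix $\alpha$ and $\gamma$, and group these $\nu$ by $I=P_\nu\cap(P_\alpha\cup P_\gamma)$. There are at most $4^s$ groups. We claim that $\sum_\nu h^{s-|I|}\le\Delta_\alpha$ within each group.

- If $I$ is empty, this holds because every $\nu$ is adjacent to $\alpha$.
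- Otherwise, choose a member $\nu_0$. All members share the pivots $I$ with it, so the sum is at most $\Delta_{\nu_0}\le\Delta_\alpha$.

Summing over $\gamma$ and $\alpha$, these triples contribute at most $2\cdot4^sh^s\sum_\alpha\Delta_\alpha^2$.

Without Assumption 3 we still have $\mathbb E\bar U_\alpha^j\le Ch^s$ for $j=2,3$. Hölder's inequality then bounds every summand by $Ch^s$, which gives the version with degrees. ∎

The first half of the next lemma is the decomposition argument of Barbour, Karoński and Ruciński (1989).

**Lemma 3.** *Let $(Z_\alpha)$ be a finite centered family with reflexive dependency graph $\sim$, and let $S=\sum_\alpha Z_\alpha$ have variance one. For an independent copy $(Z'_\alpha)$, put*
$$z_\alpha=|Z_\alpha|+|Z'_\alpha|,\qquad A_\alpha=\sum_{\gamma\sim\alpha}z_\gamma,\qquad\Lambda=\sum_\alpha\mathbb E\,z_\alpha A_\alpha^2.$$
*If $\Lambda\to0$, then $S\xrightarrow{d}\mathcal N(0,1)$ and $\Xi=\sum_{\alpha\sim\gamma}Z_\alpha Z_\gamma\xrightarrow{p}1$.*

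*Proof.* Let $G$ be a bounded function of $(Z_\nu)$. Let $G^{\alpha\gamma}$ be a bounded function of the $Z_\nu$ adjacent to neither $\alpha$ nor $\gamma$. By independence and $\mathbb E\,\Xi=1$,
$$\mathbb E(\Xi-1)G=\sum_{\alpha\sim\gamma}\mathbb E\,(Z_\alpha Z_\gamma-Z'_\alpha Z'_\gamma)(G-G^{\alpha\gamma}).$$
Consequently,
$$|\mathbb E(\Xi-1)G|\le\sum_{\alpha\sim\gamma}\mathbb E\,z_\alpha z_\gamma|G-G^{\alpha\gamma}|.\tag{5}$$

The Wasserstein distance from $S$ to $\mathcal N(0,1)$ is at most the supremum of $|\mathbb E[S\phi(S)-\phi'(S)]|$ over $\phi$ with $|\phi'|\le1$ and $|\phi''|\le2$ (Ross, 2011, Theorem 3.1). Since $Z_\alpha$ is independent of $S-\sum_{\gamma\sim\alpha}Z_\gamma$, Taylor's formula gives
$$|\mathbb E\,S\phi(S)-\mathbb E\,\Xi\phi'(S)|\le\Lambda.$$
Apply (5) to $G=\phi'(S)$, forming $G^{\alpha\gamma}$ by deleting from $S$ the terms adjacent to $\alpha$ or $\gamma$. Then $|G-G^{\alpha\gamma}|\le2(A_\alpha+A_\gamma)$, so $|\mathbb E(\Xi-1)\phi'(S)|\le4\Lambda$. The distance is at most $5\Lambda$.

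Next let $G$ be $\Xi-1$ clipped to $[-1,1]$. Form $G^{\alpha\gamma}$ by deleting from $\Xi$ all pairs with a member adjacent to $\alpha$ or $\gamma$. With $B_\alpha=\sum_{\nu\sim\alpha}z_\nu A_\nu$,
$$|G-G^{\alpha\gamma}|\le2\min(1,B_\alpha+B_\gamma)\le2\big(\sqrt{B_\alpha}+\sqrt{B_\gamma}\big).$$
Also $\sum_\alpha z_\alpha B_\alpha=\sum_\alpha z_\alpha A_\alpha^2$. Hence (5) gives
$$\mathbb E\min\{|\Xi-1|,|\Xi-1|^2\}\le4\sum_\alpha\mathbb E\,z_\alpha A_\alpha\sqrt{B_\alpha}\le2\sum_\alpha\mathbb E\,z_\alpha(A_\alpha^2+B_\alpha)=4\Lambda.\qquad∎$$

### B Proof of Theorem 1

Put $v=\bar\Delta_1/N$. Split $\hat\Gamma_t$ and $\hat g_t$ into their contributions from each pattern. Let $\hat\varepsilon$ be the sum, over both values of $t$ and all patterns, of the norms of the deviations of these contributions from their means.

Each centered summand is bounded by $CU_\alpha/N$, and nonadjacent summands are independent. Lemma 2 therefore gives $\mathbb E\hat\varepsilon^2\le Cv$. Likewise $Z_\alpha=\xi_\alpha-\mathbb E\xi_\alpha$ satisfies $|Z_\alpha|\le CU_\alpha/N$, so $\sigma^2\le Cv$.

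**Part (a).** By Lemma 1, on an event $\{\hat\varepsilon\le c\}$ the matrices $\hat\Gamma_t$ are invertible and
$$\|\hat\Gamma_t^{-1}-\Gamma_t^{-1}\|+\|\hat\theta_t-\theta_t\|\le C\hat\varepsilon.\tag{6}$$
Thus $\min(1,|\hat\tau-\tau_h|)\le C\hat\varepsilon$ always. Together with the bias bound, this proves (a).

**Part (b).** The hypothesis gives $v^2\le\bar\Delta_2/N^2=o(\sigma^3)$. Since $\sigma^2\le Cv$, we obtain
$$\sigma\to0,\qquad v=o(\sigma),\qquad v^{3/2}=o(\sigma^2).$$
We have $\hat\theta_t-\theta_t=\hat\Gamma_t^{-1}(\hat g_t-\hat\Gamma_t\theta_t)$ and $\sum_\alpha\mathbb E\xi_\alpha=0$. By (6),
$$\hat\tau-\tau_h=\sum_\alpha Z_\alpha+O_p(v).$$
Apply Lemma 3 to $Z_\alpha/\sigma$. Lemma 2 gives $\Lambda\le C\bar\Delta_2/(N^2\sigma^3)\to0$. Hence $(\hat\tau-\tau_h)/\sigma$ is asymptotically standard normal, and $\sigma^{-2}\sum_{\alpha\sim\gamma}Z_\alpha Z_\gamma\to1$ in probability.

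It remains to replace $Z_\alpha$ by $\hat Z_\alpha$. On $\{\hat\varepsilon\le c\}$, (6) gives $|\hat\xi_\alpha-\xi_\alpha|\le C\hat\varepsilon U_\alpha/N$. The sum of $\hat\xi_\gamma$ over the pattern $F$ of $\alpha$ is
$$\sum_t\epsilon_t\,e_1^\top\hat\Gamma_t^{-1}\big(\hat g_{t,F}-\hat\Gamma_{t,F}\hat\theta_t\big),$$
where the subscript $F$ denotes the contribution of that pattern. This sum differs from $M\,\mathbb E\xi_\alpha$ by at most $C\hat\varepsilon$. As $1/M=h^s/N$, it follows that $|\hat Z_\alpha-Z_\alpha|\le C\hat\varepsilon U_\alpha/N$. Therefore
$$\Big|\sum_{\alpha\sim\gamma}(\hat Z_\alpha\hat Z_\gamma-Z_\alpha Z_\gamma)\Big|\le\frac{C\hat\varepsilon}{N^2}\sum_{\alpha\sim\gamma}U_\alpha U_\gamma=O_p(v^{3/2})=o_p(\sigma^2).$$

**Part (c).** Assumption 3 entered only through Lemma 2. ∎

### C The Greedy Selection

**Lemma 4.** *If $\lambda$ is a sufficiently small constant, the greedy selection satisfies:*

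(i) $\Delta_\alpha\le1+4q\lambda$ *for all its records;*

(ii) $N\le CN^*(h)$ *and* $N^*(h)\le C\kappa^2(N+1)$;

(iii) $c/N\le\sigma^2\le C/N$ *for every law in $\mathcal P$, if $M\ge1$.*

*Proof.* (i) The weight $h^{|P_\gamma\setminus P_\alpha|}$ is symmetric in $\alpha$ and $\gamma$. By (1), the excess loads $\Delta_\alpha-1$ within the completed cycles sum to at most $2\lambda qM_0$. For each kept record, at least $M_0/2$ records have an excess at least as large. Its excess is thus at most $4q\lambda$. Deleting records only reduces loads.

(ii) Take an optimal cover, with pattern $F$. By (i), a clique covers at most $Ch^{-s}$ selected records of that pattern, and a set $I$ covers at most $Ch^{|I|-s}$. Summing over the cover gives $M\le Ch^{-s}N^*(h)$.

For the reverse bound we turn the failure of (1) into a cover. Let $F$ now be the pattern at which the procedure stopped. Let $\mathcal G$ be the set of all records added, so $|\mathcal G|\le q(M_0+1)$. Fix a clique family attaining $\kappa$.

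For a clique $Q$ of this family, let $n_Q$ count the records of $\mathcal G$ whose unit is in $Q$. For nonempty $I\subseteq\mathcal N$, let $n_I$ count those whose pivots contain $I$. Then
$$\sum_Qn_Q\le\kappa|\mathcal G|,\qquad\sum_In_I\le2^s|\mathcal G|.$$
For every $i\in\mathcal V$, condition (1) fails at $\alpha=(i,F)$. Separating the records whose pivots miss $P_\alpha$ from the rest gives
$$\lambda\le\sum_{Q\ni i}h^sn_Q+\sum_{\emptyset\ne I\subseteq P_\alpha}h^{s-|I|}n_I.$$
So the cliques with $h^sn_Q\ge\lambda/(2\kappa)$, together with the sets with $h^{s-|I|}n_I\ge\lambda/2^{s+1}$, form an $F$-cover. Its cost is at most
$$\frac{2\kappa h^s}\lambda\sum_Qn_Q+\frac{2^{s+1}h^s}\lambda\sum_In_I\le\frac{2(\kappa^2+4^s)}\lambda\,h^s|\mathcal G|\le C\kappa^2(N+1).$$

(iii) The upper bound follows from (i) and $\sigma^2\le C\bar\Delta_1/N$. For the lower bound put
$$w_i=1\{T_i=a\}K(\rho_i/h)\,e_1^\top\Gamma_a^{-1}r_i.$$
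Since $r_i^\top e_1=1$, we have $\mathbb Ew_i=h^s$. Also $\mathbb P(w_i\ne0)\le Ch^s$, so Cauchy–Schwarz gives $\mathbb Ew_i^2\ge ch^s$. Conditioning on $\mathbf X_i$ and using Assumption 1(b),
$$\sum_\alpha\operatorname{Var}(\xi_\alpha)\ge\frac{M\,\mathbb Ew_i^2}{LN^2}\ge\frac{c_1}N.$$
By (4) and (i), the covariances of distinct records have absolute sum at most
$$CN^{-2}h^s\sum_\alpha(\Delta_\alpha-1)\le C_1\lambda/N.$$
Neither $c_1$ nor $C_1$ depends on $\lambda$. Take $\lambda=\min\{1,c_1/(2C_1)\}$. ∎

**Upper bound in Theorem 2.** The risk never exceeds one. Theorem 1(a) and Lemma 4 therefore give, even when $M=0$,
$$R(\hat\tau^G(h))\le C\Big(h^{2\beta}+\frac1{N+1}\Big)\le C\Big(h^{2\beta}+\frac{\kappa^2}{N^*(h)}\Big).$$
If $h_*<h_0$, continuity gives $N^*(h_*)=h_*^{-2\beta}$, and the bound follows. If $h_*=h_0$, it is trivial. ∎

**Proof of Theorem 3.** Lemma 4 gives $N\asymp N^*(h)\to\infty$, $\bar\Delta_2\le C$ and $\sigma^2\asymp1/N$. Thus $\bar\Delta_2/(N^2\sigma^3)\le CN^{-1/2}\to0$, and Theorem 1(b) applies. The last claim follows from $(\tau_h-\tau)^2/\sigma^2\le Ch^{2\beta}N^*(h)$. ∎

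### D Lower Bound in Theorem 2

Let all scores be independent and uniform on $[-1,1]$.

**Step 1: the law of the distance.** We claim that $V(u)=\mathbb P(T_i=a,\ \rho_i\le u)$ is a polynomial on $[0,1]$. Within an orthant, the distance to each piece is $\|x_G\|$ for a fixed coordinate set $G$. Partition the orthant according to $E=\{v:|x_v|\le u\}$. On a cell, $\rho(x)\le u$ holds exactly when $\|x_G\|\le u$ for one of these sets $G\subseteq E$. By scaling, this event has volume equal to a constant times $u^{|E|}(1-u)^{k-|E|}$. This proves the claim.

Since $V(u)\le Cu^s$, the function $u^{1-s}V'(u)$ is also a polynomial. It is at least $c$ on $[0,1/2]$. To see this, apply (3) to the points whose coordinates outside a given pattern exceed $1/2$ in absolute value.

**Step 2: a perturbation.** Fix $h\le h_0$ and a pattern $F$, with a piece defined by $(d,d')$. Choose two fixed smooth functions with values in $[0,1]$:

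- $\psi$ equals one on $[0,1/2]$ and zero on $[1,\infty)$;
- $\chi(x_{F^c})$ is not identically zero, and is supported where these coordinates have the signs of $d$ and absolute values in $[1/2,1]$. If $s=k$, take $\chi=1$.

Put
$$\varphi(x)=\psi(\|x_F\|/h)\,\chi(x_{F^c})\,1\{x\text{ has effective treatment }a\}.$$
Where $\varphi\ne0$, the treatment vector lies in $\mathcal D_a$ and agrees with $d'$ outside $F$. By minimality of $s$, it equals $d$. Hence $\rho(x)=\|x_F\|$ there, by (3). Polar coordinates give
$$\mathbb E[\varphi(\mathbf X_i)\mid T_i=a,\rho_i=u]=\psi(u/h)\,\omega(u),\qquad\omega(u)=c_\chi u^{s-1}/V'(u),$$
with $c_\chi>0$. By Step 1, $\omega$ is smooth and positive on $[0,1/2]$, and it does not depend on $h$.

Let $\omega^0$ be the Taylor polynomial of $\omega$ of degree $p$ at zero. Since $|1-\psi(u/h)|\le(2u/h)^\beta$ and $p+1\ge\beta$,
$$|\psi(u/h)\omega(u)-\omega^0(u)|\le Ch^{-\beta}u^\beta.$$
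Thus $m=\delta\varphi$ satisfies Assumption 1(c) for $0\le\delta\le c_2h^\beta$, where $c_2\le1$ is a constant. Its estimand is $\tau=\delta\omega(0)$.

**Step 3: the shocks.** Take $h=h_*$, and take $F$ and a cover attaining $N^*(h)$. Assign each $i$ to one element $o(i)$ of the cover that covers it. Let $\zeta_o$ and $\eta_i$ be independent standard normals, independent of the scores. Set
$$Y_i=\varphi(\mathbf X_i)\,(\delta+\zeta_{o(i)})+\eta_i.$$
Units assigned to the same element are adjacent, so Assumption 2 holds. Given all scores, $Y_i$ is normal with mean in $[0,1]$ and variance in $[1,2]$. The law therefore belongs to $\mathcal P$.

**Step 4: testing.** Call every clique of the cover *active*. Call a set $I$ of the cover active if all its scores lie in $[-h,h]$, which has probability $h^{|I|}$. If $o(i)$ is inactive, then $\varphi(\mathbf X_i)=0$.

The data are thus a function, not depending on $\delta$, of the scores, the $\eta_i$, and the variables $\delta+\zeta_o$ for active $o$. The expected number of active elements is $N^*(h)$. So the Kullback–Leibler divergence between the laws with $\delta=c_2h_*^\beta$ and $\delta=0$ is at most
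$$c_2^2h_*^{2\beta}N^*(h_*)/2\le1/2.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the two laws, any estimator errs by at least $c_2h_*^\beta\omega(0)/2$ with probability at least $1/4$. ∎

### E Proof of Theorem 4

**Lower bound.** Take $h=h_\circ$ and a pattern $F$ attaining $\Theta(h)$. Use uniform scores and the function $\varphi$ of Appendix D. Let $A$ be the set of units $i$ whose pivots $P_{(i,F)}$ all have scores in $[-h,h]$. Then $\varphi(\mathbf X_i)=0$ for $i\notin A$, and $\mathbb E\vartheta(A)=\Theta(h)$.

For each nonempty value of $A$, fix vectors in $\mathbb R^{n+1}$ attaining the minimum in (2). Let $\zeta$ be a standard normal vector, independent of the scores and the $\eta_i$. Put $Y_i=\eta_i$ for $i\notin A$, and
$$Y_i=\varphi(\mathbf X_i)\,\frac{\big\langle u_i,\ \zeta+\delta\sqrt{\vartheta(A)}\,u_0\big\rangle}{\sqrt{\vartheta(A)}\,\langle u_i,u_0\rangle}+\eta_i\qquad(i\in A).$$
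Given the scores, $Y_i$ has mean $\delta\varphi(\mathbf X_i)$ and variance in $[1,2]$. Nonadjacent outcomes are uncorrelated. The law lies in $\mathcal P^\circ$ for $0\le\delta\le c_2h^\beta$. Its divergence from the law with $\delta=0$ is at most $\delta^2\Theta(h)/2$. We conclude as in Step 4.

**Upper bound: the estimator.** Fix $h\le h_0$ and put $\pi=\mathbb P(|X_v|\le h)$. Applying Assumption 1(a) to the cube $[-h,h]^k$ gives $c_3h\le\pi\le Ch$, for a constant $c_3\le1$.

Color each unit of $\mathcal N$ red or blue by independent fair coins. Let $A_F$ contain those $i$ whose pivots $P_{(i,F)}$ are red with scores in $[-h,h]$, and whose other list members are blue. If some $A_F$ is empty, report zero. Otherwise choose $x^F\in\mathrm{TH}$ attaining $\vartheta(A_F)$, as a fixed function of $A_F$.

Compute the estimator of Section 4.1 from the records $(i,F)$ with $i\in A_F$, replacing the weight $1/N$ by
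$$(\pi/h)^s\,x_i^F/\vartheta(A_F).$$
The unknown factor $(\pi/h)^s$ cancels from the estimator.

**Conditional risk.** Condition on the colors and on which red units have scores in $[-h,h]$. The scores remain independent. For $i\in A_F$, the vector $\mathbf X_i$ has its original law conditioned on an event of probability $\pi^s$ that contains $\{J_{(i,F)}=1\}$. The weighted moments therefore have conditional means $\Gamma_t$ and $g_t$.

Summands of nonadjacent units are conditionally uncorrelated. Indeed, they are uncorrelated given all scores, and their means given all scores depend on disjoint lists. Each entry of $K_{\alpha t}r_ir_i^\top$ or $K_{\alpha t}r_iY_i$ also has conditional variance at most $C$.

Fix an entry, center it and scale it to unit variance. This gives a representation $(u_i)$ in $L^2$ on the units of $A_F$ where the variance is positive. It extends to $\mathcal V$ by adding orthogonal directions. For every unit vector $u_0$, Cauchy–Schwarz and the definition of $\mathrm{TH}$ give
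$$\sum_{i\in A_F}x_i^F|\langle u_i,u_0\rangle|\le\sqrt{\vartheta(A_F)}.$$
Hence the contribution of pattern $F$ has conditional variance at most $C/\vartheta(A_F)$. The argument for Theorem 1(a) now bounds the risk by
$$Ch^{2\beta}+C\sum_F\mathbb E\min\{1,1/\vartheta(A_F)\}.\tag{7}$$

**The size of $\vartheta(A_F)$.** Generate the set of units with scores in $[-h,h]$ by thinning $\mathcal R_h$ with retention probability $c_3$, and then adding units independently to reach probability $\pi$. Given $\mathcal R_h$, each $i$ with $P_{(i,F)}\subseteq\mathcal R_h$ belongs to $A_F$ with probability at least $c_3^s2^{-k}$. Using a maximizer in (2) for this set of units gives $\mathbb E\vartheta(A_F)\ge c\,\Theta(h)$.

For concentration we use a self-bounding argument, as in Vondrák (2010). Let $Q_v$ be the clique of units whose lists contain $v$. The quantity $\vartheta(A_F\setminus Q_v)$ does not depend on the color or score of $v$. By (2),
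$$0\le\vartheta(A_F)-\vartheta(A_F\setminus Q_v)\le\sum_{i\in A_F\cap Q_v}x_i^F\le1.$$
These differences sum over $v$ to at most $k\vartheta(A_F)$. The Efron–Stein inequality bounds the variance by the expected sum of their squares, so $\operatorname{Var}\vartheta(A_F)\le k\,\mathbb E\vartheta(A_F)$. Chebyshev's inequality then gives
$$\mathbb E\min\{1,1/\vartheta(A_F)\}\le\frac{2+4k}{\mathbb E\vartheta(A_F)}.$$
Thus (7) is at most $C\{h^{2\beta}+1/\Theta(h)\}$. The function $\Theta$ is continuous, so taking $h=h_\circ$ finishes the proof as in Appendix C. ∎
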